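\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short time-domain proof of a stationarity criterion for frequency-weighted $\mathcal{H}_2$ model order reduction via oblique projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In frequency-weighted $\mathcal{H}_2$-optimal model order reduction, one seeks a low-order model that minimizes the $\mathcal{H}_2$-norm of an error filtered by an input weight and an output weight. For a stable system and stable weights, Zulfiqar, Sreeram, Ahmad, and Du proved that a stable fixed point of either of two oblique projection maps satisfies the first-order optimality conditions, provided that the projection reproduces two cross blocks of the gramians exactly. This paper gives one short proof for both maps. The relevant columns of the gramians are identified as states on trajectories that the reduced model follows without error, and the optimality conditions then reduce to the equations that define the projection. No Sylvester equation is solved, and no assumption is needed on minimality, on the multiplicity of poles, or on the invertibility of the reduced gramians. An exact example illustrates the argument.
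\end{abstract}

\section{Introduction}
Detailed models of dynamic systems often have too many states for repeated simulation or for controller design. Model order reduction (MOR) replaces such a model with a reduced-order model (ROM), usually by projecting its state equation onto a small subspace \citep{antoulas}. When some frequencies matter more than others, the error is measured through frequency weights \citep{enns}.

Without weights, the first-order conditions for a minimum of the $\mathcal{H}_2$ error were written in terms of gramians in \citep{wilson}. Their relation to projection and tangential interpolation is developed in \citep{gugercin,vandooren}. The single-sided weighted problem is treated in \citep{halevi} and, by interpolation, in \citep{breiten}. In the latter work, the projected model interpolates approximately in general, and exactly when it is stable and the reduction subspace contains the range of a gramian block that couples the system to the weight.

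For the double-sided problem, the optimality conditions can be found in \citep{petersson}. The closest work to this paper is \citep{zulfiqar}, whose Theorems 3.2 and 3.3 give a criterion for the fixed points of two projection maps to satisfy these conditions. The first theorem is proved there by extracting four Sylvester equations from the gramian equations, showing in turn that their solutions vanish, and substituting into the expanded optimality conditions. The second needs two further uniqueness arguments to show that the reduced gramians are identity matrices, and then draws on the first proof. We know of no other proof of these theorems.

In this paper, both theorems are derived from one observation: a stable projected model exactly follows any motion from rest that stays in the reduction subspace. The hypotheses place certain motions in that subspace, namely those that end at the gramian columns appearing in the optimality conditions. Along these motions the output error is zero, so the output weight is never excited. This determines the form of the columns, and the optimality conditions can be read off.

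The ingredients are classical. The exactness of projection on such motions is folklore, and the motions used are the minimum-energy trajectories of linear system theory \citep{antoulas}. Reading the solution of a linear matrix equation as a time response is the viewpoint of \citep{astolfi} on moment matching; see \citep{gallivan} for the algebraic counterpart. The criterion itself is due to \citet{zulfiqar}, and the contribution here is its proof.

Section \ref{sec:pre} sets up the problem and states the criterion. Section \ref{sec:main} contains the proof, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
This section recalls the weighted error system, the optimality conditions, and the result to be proved. All matrices are real, and Table \ref{tab} lists the notation.

\begin{table}[!h]
\centering
\caption{Mathematical Notations}\label{tab}
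\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$\Ran(M)$ & Column space of $M$\\
$\langle M,N\rangle$ & $\tr(M^TN)$\\
$(z_1,z_2,z_3,z_4)$ & Column vector with blocks $z_1,\dots,z_4$\\
$*$ & Arbitrary block\\
$(M)_{jk}$ & Block $(j,k)$ of $M$\\
$(M)_j$ & Block $j$ of a block row or block column $M$\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Setting}
Let the original system $H(s)$, of order $n$, have the realization $(A,B,C,D)$. Let the input weight $W_i(s)$ and the output weight $W_o(s)$ have the realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$. Throughout, $A$, $A_i$, and $A_o$ are Hurwitz. A ROM $\tilde H(s)$ with realization $(\tilde A,\tilde B,\tilde C,D)$ is obtained by \emph{oblique projection} if, for some $\tilde V,\tilde W\in\mathbb{R}^{n\times r}$,
\begin{equation}\label{proj}
\tilde W^T\tilde V=I,\qquad \tilde A=\tilde W^TA\tilde V,\qquad \tilde B=\tilde W^TB,\qquad \tilde C=C\tilde V.
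\end{equation}
The weighted error $E_w=W_o(H-\tilde H)W_i$ is realized by
\begin{equation}\label{real}
\begin{gathered}
A_w=\begin{bmatrix}A&0&BC_i&0\\0&\tilde A&\tilde BC_i&0\\0&0&A_i&0\\B_oC&-B_o\tilde C&0&A_o\end{bmatrix},\qquad
B_w=\begin{bmatrix}BD_i\\\tilde BD_i\\B_i\\0\end{bmatrix},\\
C_w=\begin{bmatrix}D_oC&-D_o\tilde C&0&C_o\end{bmatrix}.
\end{gathered}
\end{equation}
With $z=(x,\tilde x,x_i,x_o)$ and $v=C_ix_i+D_iu$, rows 1, 2, and 4 of the state equation $\dot z=A_wz+B_wu$ read
\begin{equation}\label{ode}
\dot x=Ax+Bv,\qquad \dot{\tilde x}=\tilde A\tilde x+\tilde Bv,\qquad \dot x_o=A_ox_o+B_o(Cx-\tilde C\tilde x).
\end{equation}

Suppose that $\tilde A$ is Hurwitz. Then so is $A_w$, which is block triangular after a reordering of its blocks. The gramians $P_w$ and $Q_w$ are the unique solutions of
\begin{align}
A_wP_w+P_wA_w^T+B_wB_w^T&=0,\label{lyapP}\\
A_w^TQ_w+Q_wA_w+C_w^TC_w&=0,\label{lyapQ}
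\end{align}
and they are symmetric. We partition them like $A_w$ and write $P_{jk}=(P_w)_{jk}$, $Q_{jk}=(Q_w)_{jk}$, $\tilde P=P_{22}$, and $\tilde Q=Q_{22}$.

The cost is $\mathcal J=\|E_w\|_{\mathcal H_2}^2=\tr(C_wP_wC_w^T)$. Differentiating (\ref{lyapP}), pairing the result with $Q_w$, and using (\ref{lyapQ}) gives the standard formula
\[
\tfrac12\,d\mathcal J=\langle Q_wP_w,dA_w\rangle+\langle Q_wB_w,dB_w\rangle+\langle C_wP_w,dC_w\rangle .
\]
From the positions of $\tilde A$, $\tilde B$, and $\tilde C$ in (\ref{real}), the first-order optimality conditions are therefore, cf.\ \citep{petersson},
\begin{align}
(Q_wP_w)_{22}&=0,\label{oA}\\
(Q_wP_w)_{23}C_i^T+(Q_wB_w)_2D_i^T&=0,\label{oB}\\
B_o^T(Q_wP_w)_{42}+D_o^T(C_wP_w)_2&=0.\label{oC}
\end{align}

\begin{remark}\label{rem:sign}
In \citep{zulfiqar}, the block products are multiplied out, and the three left-hand sides are written as $\bar X+X$, $\bar YD_iD_i^T+Y$, and $D_o^TD_o\bar Z+Z$. The first two equal the left-hand sides of (\ref{oA}) and (\ref{oB}). The third, as printed there, equals $-B_o^T(Q_wP_w)_{42}+D_o^T(C_wP_w)_2$, which differs from (\ref{oC}) in one sign. We show that every summand vanishes separately, so both forms are covered.
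\end{remark}

\subsection{Fixed Points of the Projection Maps}
The two maps of \citep{zulfiqar} take a ROM, form $\tilde V$ and $\tilde W$ from its gramian blocks, and project the original system again. A fixed point is thus a ROM that satisfies (\ref{proj}) with reduction matrices formed from its own gramian blocks. The two cases below are Theorems 3.2 and 3.3 of that paper.

\begin{theorem}[Zulfiqar, Sreeram, Ahmad, and Du]\label{thm:zsad}
Let the ROM satisfy (\ref{proj}) with $\tilde A$ Hurwitz, and suppose that either
\begin{enumerate}
\item[(i)] $\tilde P$ and $\tilde Q$ are invertible, $\tilde V=P_{12}\tilde P^{-1}$, and $\tilde W=-Q_{12}\tilde Q^{-1}$; or
\item[(ii)] $\tilde V=P_{12}$ and $\tilde W=-Q_{12}$.
\end{enumerate}
If $P_{13}=\tilde VP_{23}$ and $Q_{14}=-\tilde WQ_{24}$, then the optimality conditions (\ref{oA})--(\ref{oC}) hold.
\end{theorem}

The original statements also ask that $\tilde V$ and $\tilde W$ have full column rank. This follows from the oblique projection condition $\tilde W^T\tilde V=I$, which is assumed there as well.

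\section{Frequency-weighted $\mathcal{H}_2$-optimal MOR}\label{sec:main}
This section first determines the form of the gramian columns that enter (\ref{oA})--(\ref{oC}), and then deduces Theorem \ref{thm:zsad}.

\subsection{Trajectories Reproduced by the Projection}
We use one elementary fact. If $M$ is Hurwitz, then a solution of $\dot y=My$ that is bounded on $(-\infty,0]$ is zero, because $y(t)=e^{M(t-\tau)}y(\tau)\to0$ as $\tau\to-\infty$.

\begin{proposition}\label{prop}
Let the ROM satisfy (\ref{proj}) with $\tilde A$ Hurwitz.
\begin{enumerate}
\item[(a)] If $\Ran[\,P_{12}\ \ P_{13}\,]\subset\Ran(\tilde V)$, then every column in block columns 2 and 3 of $P_w$ has the form $(\tilde Va,a,b,0)$.
\item[(b)] If $\Ran[\,Q_{12}\ \ Q_{14}\,]\subset\Ran(\tilde W)$, then every column in block columns 2 and 4 of $Q_w$ has the form $(\tilde Wc,-c,0,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
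(a) Take $\eta=(0,*,*,0)$, and for $t\le0$ set
\[
\eta(t)=e^{-A_w^Tt}\eta,\qquad z(t)=(x,\tilde x,x_i,x_o)=P_w\eta(t).
\]
Then $z$ is bounded, and (\ref{lyapP}) gives $\dot z=A_wz+B_wB_w^T\eta(t)$. Hence $z$ obeys (\ref{ode}) for the input $u=B_w^T\eta(t)$.

By (\ref{real}), $A_w^T$ preserves the pattern $(0,*,*,0)$, so $\eta(t)$ keeps it. Thus $x(t)$ stays in $\Ran[\,P_{12}\ \ P_{13}\,]\subset\Ran(\tilde V)$, that is, $x=\tilde V\xi$ with $\xi=\tilde W^Tx$. Consequently
\[
\dot\xi=\tilde W^T(A\tilde V\xi+Bv)=\tilde A\xi+\tilde Bv .
\]
So $\xi-\tilde x$ is a bounded solution of $\dot y=\tilde Ay$, and $\xi=\tilde x$. The output error $Cx-\tilde C\tilde x$ is then zero, which leaves $\dot x_o=A_ox_o$ and forces $x_o=0$. Therefore $P_w\eta=z(0)=(\tilde V\tilde x(0),\tilde x(0),x_i(0),0)$.

(b) This is (a) for the transposed error $E_w^T=W_i^T(H^T-\tilde H^T)W_o^T$, in which the two weights change places, and so do $\tilde V$ and $\tilde W$. Explicitly, its realization (\ref{real}) is $(SA_w^TS^T,SC_w^T,B_w^TS^T)$, where $S$ is the orthogonal map $(z_1,z_2,z_3,z_4)\mapsto(z_1,-z_2,z_4,z_3)$. Its controllability gramian is therefore $SQ_wS^T$, whose blocks $(1,2)$ and $(1,3)$ are $-Q_{12}$ and $Q_{14}$. For $\zeta=(0,*,0,*)$, part (a) with $\eta=S\zeta$ gives $SQ_w\zeta=(\tilde Wc,c,d,0)$, that is, $Q_w\zeta=(\tilde Wc,-c,0,d)$.
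\end{proof}

\subsection{Exact Satisfaction of the Optimality Conditions}
In both cases of Theorem \ref{thm:zsad}, the hypotheses write $P_{12}$ and $P_{13}$ as $\tilde V$ times a matrix, and $Q_{12}$ and $Q_{14}$ as $\tilde W$ times a matrix. Both cases are therefore contained in the following statement.

\begin{theorem}\label{thm:main}
Let $A$, $A_i$, $A_o$, and $\tilde A$ be Hurwitz, and let the ROM satisfy (\ref{proj}) with
\begin{equation}\label{range}
\Ran[\,P_{12}\ \ P_{13}\,]\subset\Ran(\tilde V),\qquad \Ran[\,Q_{12}\ \ Q_{14}\,]\subset\Ran(\tilde W).
\end{equation}
Then every summand in the optimality conditions (\ref{oA})--(\ref{oC}) is zero.
\end{theorem}

\begin{proof}
For any vectors $\phi=(\tilde Va,a,b,0)$ and $\psi=(\tilde Wc,-c,0,d)$, (\ref{proj}) gives
\begin{align*}
\psi^T\phi&=c^T(\tilde W^T\tilde V-I)a=0,\\
\psi^TB_w&=c^T(\tilde W^TB-\tilde B)D_i=0,\\
C_w\phi&=D_o(C\tilde V-\tilde C)a=0.
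\end{align*}
By Proposition \ref{prop} and the symmetry of $Q_w$, each entry of $(Q_wP_w)_{22}$, $(Q_wP_w)_{23}$, and $(Q_wP_w)_{42}$ has the form $\psi^T\phi$. Each row of $(Q_wB_w)_2$ has the form $\psi^TB_w$, and each column of $(C_wP_w)_2$ has the form $C_w\phi$. Hence all five blocks vanish.
\end{proof}

The proof of Theorem \ref{thm:zsad} is now complete, for either sign in Remark \ref{rem:sign}.

\begin{remark}
The identities established one at a time in \citep{zulfiqar} can be read off from Proposition \ref{prop}. Under (\ref{range}), it gives
\begin{align*}
P_{12}&=\tilde V\tilde P,& P_{13}&=\tilde VP_{23},& P_{24}&=0,& P_{34}&=0,\\
Q_{12}&=-\tilde W\tilde Q,& Q_{14}&=-\tilde WQ_{24},& Q_{23}&=0,& Q_{34}&=0.
\end{align*}
In particular, $\tilde P=\tilde Q=I$ in case (ii). These identities also show that (\ref{range}) is equivalent to the hypotheses of case (i) when $\tilde P$ and $\tilde Q$ are invertible. Theorem \ref{thm:main} can therefore add generality only when one of them is singular. Its main advantage is that (\ref{range}) does not refer to a choice of bases, so the two cases need no separate treatment.
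\end{remark}

\section{Illustrative Example}\label{sec:ex}
The following example shows the mechanism in a case where $P_{13}$, $Q_{14}$, and $E_w$ are all nonzero. Let $D=0$ and
\[
A=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\qquad B=C^T=\begin{bmatrix}3\\-1\end{bmatrix},\qquad \tilde V=\tilde W=\begin{bmatrix}1\\0\end{bmatrix},
\]
so that $(\tilde A,\tilde B,\tilde C)=(-2,3,3)$. Let both weights be $(s+2)/(s+1)$, with realization $(-1,1,1,1)$, and put
\[
\phi=\begin{bmatrix}3&0&3&1&0\end{bmatrix}^T,\qquad \psi=\begin{bmatrix}3&0&-3&0&1\end{bmatrix}^T .
\]
Block columns 2 and 3 of $P_w$ are $\frac32\phi$ and $\frac12\phi$, and block columns 2 and 4 of $Q_w$ are $-\frac32\psi$ and $\frac12\psi$. The hypotheses of Theorem \ref{thm:zsad} thus hold in case (i). The trajectories in the proof of Proposition \ref{prop}(a) are multiples of $e^t\phi$, the response to $u=2e^t$. Along this response both models have the output $9e^t$, and the output weight stays at rest.

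Stationarity can be confirmed without gramians. Here
\[
E_w(s)=\frac{(s-1)^2(s+2)}{(s+1)^3(s+3)},
\]
and the derivatives of $E_w$ with respect to $\tilde A$, $\tilde B$, and $\tilde C$ are linear combinations of $(s+1)^{-1}$ and $(s+1)^{-2}$. The $\mathcal H_2$ inner products of $E_w$ with these two functions are $E_w(1)$ and $-E_w'(1)$, and both are zero.

\section{Conclusion}\label{sec:con}
We proved the two fixed-point theorems of \citep{zulfiqar}, under their original hypotheses, by a single trajectory argument and its transpose. The hypotheses ensure that the ROM makes no error on the motions that determine the gradient of the cost. The optimality conditions then follow from $\tilde W^T\tilde V=I$, $\tilde B=\tilde W^TB$, and $\tilde C=C\tilde V$. Like the original theorems, the result is a sufficient condition for stationarity. It makes no claim about the existence of such fixed points, the convergence of an iteration, or the size of the gradient when (\ref{range}) fails.

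\end{document}
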